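# Online Learning of Stabilizer States is Logarithmic in the Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting adversarially chosen measurements of an $n$-qubit state to accuracy $\delta$ can cost $\Theta(n/\delta^2)$ mistakes, and Meyer, Adhikary, Guo and Rebentrost showed that a promise of purity gives almost no help. We ask whether a promise of low *magic* helps when the measurements remain arbitrary. For pure stabilizer states we determine the sequential fat-shattering dimension, including its leading constant. It is $ns-s^2/2+O(n\log(s+1))$, where $s\approx\min\{n,2\log_2(1/\delta)\}$. We give the corresponding formula for every rank, and the sharp asymptotics of the minimax $L_2$ regret. For states prepared with $q$ $\mathsf T$ gates and $\delta\ge2^{-n/8}$, the dimension is $\Theta(n\min\{\delta^{-2},q+\log(2/\delta)\})$. Hence order $\delta^{-2}$ $\mathsf T$ gates are necessary and sufficient to make pure states as hard as mixed states. The dependence on accuracy also stays logarithmic at bounded stabilizer rank.

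## 1 Introduction

In online learning of quantum states, an adversary presents two-outcome measurements $E_1,E_2,\dots$, and a learner predicts their acceptance probabilities $\operatorname{Tr}(E_t\rho)$ on an unknown $n$-qubit state $\rho$. The number of mistakes of size $\delta$ that the adversary can force is governed by the sequential fat-shattering dimension. Aaronson et al. [1] bounded this dimension by $O(n/\delta^2)$.

Meyer et al. [2] studied which promises on $\rho$ reduce it. They proved lower bounds for several classes, among them uniform superposition states, and found that pure states are almost as hard as mixed states. Their hard instances store information in finely tuned amplitudes. The states of quantum error correction have no such freedom: a pure stabilizer state is a uniform superposition over an affine subspace, up to quadratic phases. This suggests a question.

> *Is online learning of pure states still as hard as mixed states when the states have little or no magic?*

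The answer is **no**, by an exponential margin in the accuracy. The bounds previously available for stabilizer states are $O(n/\delta^2)$ and the counting bound $O(n^2)$. We show that the true value is $(2+o(1))\,n\log_2(1/\delta)$ when $\delta\to0$ and $\log(1/\delta)=o(n)$. At $\delta=1/n$, this replaces $O(n^2)$ by $(2+o(1))\,n\log_2n$.

The usual reasons for stabilizer states being easy do not explain this. The measurements are arbitrary, so Gottesman–Knill simulation does not apply. A copy of the state is also no less informative than usual, since $O(n)$ copies identify one of $2^{\Theta(n^2)}$ candidates [3]. The explanation is that one copy, together with $r$ random Pauli symmetries of the state, estimates every observable with the variance of $2^r$ independent copies.

### 1.1 Main Contributions

**The dimension of stabilizer states:** Theorem 4.1 determines the dimension for every rank and accuracy, up to a lower-order term. As a corollary, exact feedback allows *total* absolute error $O(n)$ over infinitely many rounds. We also obtain the asymptotic capacity of random access codes with stabilizer codewords.

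**Sharp regret:** For pure stabilizer states, the minimax $L_2$ regret is $(\frac12+o(1))\,n\ln(T/n)$ when $T/n\to\infty$ and $\log T=o(n)$ (Theorem 5.1). The bound previously available is $O(\min\{\sqrt{nT},n^2\})$.

**The price of magic:** Each $\mathsf T$ gate is worth order $n$ mistakes until the general bound is reached (Theorem 5.2). Logarithmic dependence on accuracy persists for bounded stabilizer rank (Theorem 5.3) and for other finite symmetry groups (Theorem 5.4).

### 1.2 Related Works

**Learning under structure:** Bansal and Liu [4] improve the regret bounds of [1] by restricting the measurements. Rocchetto [5] PAC-learns stabilizer states under Pauli measurements. We restrict only the state. Zamora [6] uses random access codes to certify non-stabilizerness. We know of no earlier bound of order $n\log(1/\delta)$ for stabilizer states under arbitrary measurements.

**Existing techniques:** The closest work in method is that of Arunachalam, Quek and Smolin [7], who bound the sequential fat-shattering dimension through Holevo information and one-way communication. Lemma 3.3 is a version of that principle which preserves leading constants, proved with matrix exponential weights [8].

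Our encoding has three ancestors: pairwise independent sampling by subset sums [9], random stabilizer checks [10], and estimating expectation values from one copy and a verifier [11, 12]. The lower bound in Theorem 5.2 uses table-lookup circuits [13] and a splitting argument in the style of Mendelson and Vershynin [14].

## 2 Preliminaries

Logarithms are base 2 unless written $\ln$. All implied constants are absolute.

### 2.1 Stabilizer States and Measurements

A measurement is any operator $0\preceq E\preceq I$. Index the Hermitian Pauli operators $P_x$ by $x\in\mathbb F_2^{2n}$, and let $\perp$ refer to the symplectic form that records anticommutation. A subspace $S$ is *isotropic* if $S\subseteq S^\perp$.

For $0\le k<n$, put $m=n-k$. The class $\mathrm{Stab}_{n,k}$ consists of the states $\Pi/2^k$, where $\Pi$ projects onto a joint eigenspace of $\{P_x:x\in S\}$ and $S$ is isotropic of dimension $m$. Each $S$ gives $2^m$ states. The pure stabilizer states are the case $k=0$. For an integer $s\ge1$, define

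$$F(s)=F_{n,k}(s)=\sum_{j=1}^{m}\min\{s,\,2k+j\}.$$

We have $F(s)\le ms$ and $F(s+1)\le F(s)+m$. Moreover, $F(s)\ge ms/2$ for $s\le n+k$, and $F$ is constant from $n+k$ on.

### 2.2 Online Learning of Quantum States

In round $t$ the learner sees $E_t$ and predicts a number $\hat y_t$. We consider three kinds of feedback.

- **$\delta$-corrections.** The adversary may say "too low" if $\hat y_t\le\operatorname{Tr}(E_t\rho)-\delta/2$, or "too high" if $\hat y_t\ge\operatorname{Tr}(E_t\rho)+\delta/2$.
- **Exact feedback.** The learner receives $\operatorname{Tr}(E_t\rho)$.
- **Arbitrary labels.** The learner receives any $y_t\in[0,1]$. The minimax $L_2$ regret $\mathcal V_T(\mathcal C)$ of a class $\mathcal C$ is the minimax expected value of
$$\sum_{t\le T}(\hat y_t-y_t)^2-\inf_{\rho\in\mathcal C}\sum_{t\le T}(\operatorname{Tr}(E_t\rho)-y_t)^2.$$

### 2.3 Sequential fat-shattering dimension

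A tree of depth $T$ assigns a measurement $E_t(\epsilon)$ and a threshold $v_t(\epsilon)$ to each $\epsilon\in\{\pm1\}^T$ and $t\le T$, both depending only on $\epsilon_1,\dots,\epsilon_{t-1}$. A class $\mathcal C$ *$\delta$-shatters* the tree if every $\epsilon$ has a state $\rho_\epsilon\in\mathcal C$ with

$$\epsilon_t\big[\operatorname{Tr}(E_t(\epsilon)\rho_\epsilon)-v_t(\epsilon)\big]\ge\delta/2\qquad(t\le T).$$

The largest such depth is $\operatorname{sfat}_\delta(\mathcal C)$.

A shattered tree forces a $\delta$-correction in every round against a deterministic learner: take $\epsilon_t=+1$ exactly when $\hat y_t\le v_t$. A bound on the number of corrections therefore bounds the depth.

## 3 Trees and Encodings for Stabilizer States

**Intuition of proofs:** A state in $\mathrm{Stab}_{n,k}$ has $m$ stabilizer generators, and in a suitable order the $j$-th has about $2k+j$ free bits. At accuracy $\delta$, the adversary can exploit about $2\log(1/\delta)$ bits of each. It does so by testing a generator against a unitary whose Pauli expansion is spread evenly over about $\delta^{-2}$ candidates. In the other direction, $2\log(1/\delta)$ random symmetries already generate about $\delta^{-2}$ pairwise independent ones. Averaging a measurement over these reduces its variance to about $\delta^2$.

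### 3.1 A tree that reads one generator at a time

**Lemma 3.1.** For every integer $s\ge1$ there are a tree of depth $F(s)$ and states $\rho_\epsilon\in\mathrm{Stab}_{n,k}$ such that

$$\operatorname{Tr}(E_t(\epsilon)\rho_\epsilon)=\tfrac12\big(1+\epsilon_t2^{-(s-1)/2}\big)\qquad\text{for all }t,\epsilon.$$

The proof is in Appendix A.

### 3.2 Learning from an encoding

**Definition 3.2.** An *encoding* of $\mathcal C$ for $T$ rounds consists of a positive definite density matrix $\tau$ on a finite-dimensional space, and Hermitian operators $O_t=O_t(E_1,\dots,E_t)$ on that space. It has *cost* $D$ and *error* $v$ if, for every $\rho\in\mathcal C$ and every $E_1,\dots,E_T$, some density matrix $\sigma$ satisfies

$$\sigma\preceq2^D\tau,\qquad\operatorname{Tr}\big[\sigma\,(O_t-\operatorname{Tr}(E_t\rho))^2\big]\le v\quad(t\le T).$$

**Lemma 3.3.** Given such an encoding and $u>0$, there is a deterministic learner whose number $M$ of $\delta$-corrections satisfies

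$$M\big(1-\log(1+2^{-u})-4uv/\delta^2\big)\le D.$$

In particular, if $v\le\delta^2/32$, then $u=1$ gives $M\le4D$.

The proof is in Appendix B. For example, take $\sigma=\rho^{\otimes r}$, let $\tau$ be maximally mixed, and let $O_t$ be the average of $E_t$ over the copies. The cost is $nr$ and the error is $1/(4r)$, which recovers the bound $O(n/\delta^2)$ of [1].

### 3.3 Random symmetries in place of copies

For stabilizer states, a comparable cost gives exponentially small error.

**Lemma 3.4.** For every integer $r\ge1$ there are a positive definite density matrix $\tau$, density matrices $\sigma_\rho$, and a positive unital linear map $H\mapsto\widehat H$ with the following properties. For all $\rho\in\mathrm{Stab}_{n,k}$ and Hermitian $H$, with $h=\operatorname{Tr}(H\rho)$:

1. $\operatorname{Tr}(\sigma_\rho\widehat H)=h$;
2. $\operatorname{Tr}[\sigma_\rho(\widehat H-h)^2]=2^{-r}\operatorname{Tr}[\rho(H-h)^2]$;
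3. $\sigma_\rho\preceq2^{F(r)+m+2}\,\tau$.

Thus $O_t=\widehat{E_t}$ gives an encoding of cost $F(r)+m+2$ and error $2^{-r}/4$, for all $T$ at once.

The proof is in Appendix C.

## 4 Online Learning of Stabilizer States is Logarithmic in the Accuracy

The function $F$ appears both as the depth in Lemma 3.1 and as the cost in Lemma 3.4. This gives the main result.

**Theorem 4.1.** Let $0<\delta\le1$ and $s=\min\{n+k,\lfloor2\log(1/\delta)\rfloor+1\}$. Then

$$F(s)\ \le\ \operatorname{sfat}_\delta(\mathrm{Stab}_{n,k})\ \le\ F(s)+m\big(4\log(s+1)+13\big).$$

In particular,

$$\operatorname{sfat}_\delta(\mathrm{Stab}_{n,0})=ns-\binom s2+O(n\log(s+1)).$$

Since $F(s)\ge ms/2$, the ratio of the two bounds tends to 1 as $s\to\infty$, uniformly in $n$ and $k$.

**Corollary 4.2.** With exact feedback, one learner guarantees

$$\sum_{t=1}^\infty|\hat y_t-\operatorname{Tr}(E_t\rho)|\le128\,m$$

for all $\rho\in\mathrm{Stab}_{n,k}$ and all measurement sequences. No learner guarantees less than $m/2$.

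**Corollary 4.3.** Let $B$ be the largest integer such that each $B$-bit string can be assigned a pure $n$-qubit stabilizer state, from which any chosen bit can be recovered with probability at least $(1+\delta)/2$. With $s$ as in Theorem 4.1 for $k=0$,

$$s(n-s+1)\le B\le ns+O(n\log(s+1)).$$

Hence $B=(2+o(1))\,n\log(1/\delta)$ when $\delta\to0$ and $\log(1/\delta)=o(n)$.

These three statements are proved in Appendix D.

## 5 Extensions

### 5.1 Regret with arbitrary labels

Under the $L_1$ loss, computational basis states already force regret $\Omega(\sqrt{nT})$ for $T\ge n$ [1, 4]. Under the $L_2$ loss, the stabilizer promise matters.

**Theorem 5.1.** Let $T\ge m$ and $s=\min\{n+k,\lfloor\log(T/m)\rfloor+1\}$. Then

$$\mathcal V_T(\mathrm{Stab}_{n,k})=\frac{\ln2}{2}F(s)\pm O(m\log(s+1)).$$

The proof is in Appendix E.

### 5.2 States with few $\mathsf T$ gates

Let $\mathcal M_{n,q}$ consist of the states prepared from $|0^n\rangle$ by an $n$-qubit circuit with any number of Clifford gates and at most $q$ $\mathsf T$ gates.

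**Theorem 5.2.** For all $q\ge0$ and $2^{-n/8}\le\delta\le1$,

$$\operatorname{sfat}_\delta(\mathcal M_{n,q})=\Theta\big(n\min\{\delta^{-2},\ q+\log(2/\delta)\}\big).$$

The proof is in Appendix F. The tree that attains $n/\delta^2$ uses uniform superposition states and diagonal measurements. Dephasing these states shows that arbitrary *mixtures* of stabilizer states have dimension $\Theta(n/\delta^2)$ in this range. So purity does help within the stabilizer polytope.

### 5.3 Bounded stabilizer rank

Let $\mathcal R_{n,\chi}$ consist of the pure states that are linear combinations of at most $\chi$ stabilizer vectors. Symmetries of the individual terms say nothing about their relative phases. Our learner therefore uses the adversary's earlier measurements as phase references.

**Theorem 5.3.** For $1\le\chi\le n$ and $0<\delta\le1$,

$$\operatorname{sfat}_\delta(\mathcal R_{n,\chi})=O\big(\chi n\,[\log(2/\delta)+\chi\log(2\chi)]\big).$$

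If $2^{-n}\le\delta\le(2\chi)^{-2\chi}$, the dimension is $\Theta(\chi n\log(1/\delta))$.

The proof is in Appendix G.

### 5.4 Other symmetry groups

Let $\Gamma$ be a finite group of unitaries on $\mathbb C^N$. Let $\mathcal C_\Gamma$ consist of the states $\Pi/\operatorname{Tr}\Pi$, where $\Pi$ projects onto an irreducible representation of some subgroup of $\Gamma$ that occurs exactly once in $\mathbb C^N$.

**Theorem 5.4.** For $0<\delta\le1$, $\operatorname{sfat}_\delta(\mathcal C_\Gamma)=O(\log N+\log|\Gamma|\log(2/\delta))$.

The proof is in Appendix H. The theorem covers qudit stabilizer states. For fixed $d\ge2$, it also gives $O(n^{d-1}\log(2/\delta))$ for the phase states $2^{-n/2}\sum_x(-1)^{f(x)}|x\rangle$ with $\deg f\le d$. Here $\Gamma$ is generated by bit flips and by diagonal signs of degree at most $d-1$.

## 6 Conclusion and Limitations

**Source of hardness:** The $n/\delta^2$ complexity of pure states requires magic. With no $\mathsf T$ gates the dependence on accuracy is logarithmic, and Theorem 5.2 describes the whole transition.

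**Remaining gaps:** We do not know whether the error term in Theorem 4.1 can be reduced to $O(m)$, or whether the term $\chi\log(2\chi)$ in Theorem 5.3 is needed. We have no matching lower bound for phase states of degree three or more.

**Efficiency:** These bounds are information-theoretic. Our learners manipulate exponentially large matrices, and their predictions need not come from a stabilizer state.

## A Proof of Lemma 3.1

**The states.** Start with $\rho_0=I/2^k$ on $k$ *base* qubits, and add $m$ *control* qubits one at a time. Before step $j$, list the following $2k+j-1$ independent Pauli operators: $X$ and $Z$ on each base qubit, then $Z$ on each earlier control. Put $d=\min\{s,2k+j\}-1$, and let $Q_1,\dots,Q_d$ be the first $d$ of them. For parameters $a\in\{0,1\}^d$ and $b\in\{0,1\}$, set

$$W(a)=(iQ_1)^{a_1}\cdots(iQ_d)^{a_d},\qquad C_j=|0\rangle\langle0|\otimes I+(-1)^b|1\rangle\langle1|\otimes W(a),$$

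and $\rho_j=C_j(|+\rangle\langle+|\otimes\rho_{j-1})C_j^\dagger$. Each $C_j$ is Clifford, so $\rho_m\in\mathrm{Stab}_{n,k}$.

The circuit before step $j$ has the form $\sum_z|z\rangle\langle z|\otimes V_z$, where $z$ labels the controls and $V_z$ is a unitary on the base. Dephasing the controls therefore makes $\rho_{j-1}$ maximally mixed. Every nonempty product of distinct listed operators is traceless and unchanged by this dephasing. Hence

$$\operatorname{Tr}\big(W(c)^\dagger W(a)\rho_{j-1}\big)=\mathbf 1_{c=a}.\tag{1}$$

**The measurements.** For $x\in\{0,1\}^d$, the operator

$$U_x=\prod_{l=1}^d\frac{I+(-1)^{x_l}iQ_l}{\sqrt2}=2^{-d/2}\sum_c(-1)^{x\cdot c}W(c)$$

is a product of unitaries. So $A_x=|1\rangle\langle0|\otimes U_x+|0\rangle\langle1|\otimes U_x^\dagger$ is a Hermitian unitary. By (1),

$$\operatorname{Tr}(A_x\rho_j)=(-1)^b\operatorname{Re}\operatorname{Tr}\big(U_x^\dagger W(a)\rho_{j-1}\big)=2^{-d/2}(-1)^{b+x\cdot a}.$$

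Put $\theta=2^{-(s-1)/2}\le2^{-d/2}$. The measurement $\frac12(I+\theta2^{d/2}A_x)$ accepts $\rho_j$ with probability $\frac12(1+\theta(-1)^{b+x\cdot a})$. The $d+1$ signs obtained from $x=0,e_1,\dots,e_d$ are in bijection with $(a,b)$.

**The tree.** Process $j=m,m-1,\dots,1$. At stage $j$, the earlier signs determine $V=C_m\cdots C_{j+1}$. Ask the $d+1$ measurements above, extended by the identity and conjugated by $V$. On $\rho_m$ they have the probabilities just computed. The total depth is $F(s)$. ∎

## B Proof of Lemma 3.3

For Hermitian operators $L_1,L_2,\dots$, define

$$Z_t=\operatorname{Tr}\exp\Big(\ln\tau-\sum_{i\le t}L_i\Big),\qquad\tau_t=Z_{t-1}^{-1}\exp\Big(\ln\tau-\sum_{i<t}L_i\Big).$$

The Golden–Thompson inequality gives $Z_t\le Z_{t-1}\operatorname{Tr}(\tau_te^{-L_t})$, and $Z_0=1$. If $\sigma\preceq2^D\tau$, then the relative entropy of $\sigma$ to $\tau$ is at most $D\ln2$ nats, by operator monotonicity of the logarithm. The Gibbs variational principle then gives $-\ln Z_T\le D\ln2+\sum_t\operatorname{Tr}(\sigma L_t)$. Therefore

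$$\sum_{t\le T}-\ln\operatorname{Tr}(\tau_te^{-L_t})\le D\ln2+\sum_{t\le T}\operatorname{Tr}(\sigma L_t).\tag{2}$$

Here $\sigma$ may be chosen after all the rounds.

The learner predicts a median $\hat y_t$ of the outcome distribution of $O_t$ in the state $\tau_t$. If no correction arrives, it sets $L_t=0$. Otherwise it sets $L_t=(u\ln2)\Pi_t$, where $\Pi_t$ is the spectral projector of $O_t$ onto $(-\infty,\hat y_t]$ for "too low", and onto $[\hat y_t,\infty)$ for "too high".

In a round with a correction, $\operatorname{Tr}(\tau_t\Pi_t)\ge1/2$, so $\operatorname{Tr}(\tau_te^{-L_t})\le(1+2^{-u})/2$. The chosen half-line is at distance at least $\delta/2$ from $\operatorname{Tr}(E_t\rho)$, so $\operatorname{Tr}(\sigma\Pi_t)\le4v/\delta^2$ by Markov's inequality. Substitute both bounds into (2) and divide by $\ln2$. ∎

## C Proof of Lemma 3.4

Write $H^x=P_xHP_x$, so that $(H^x)^y=H^{x+y}$. For $p=(p_1,\dots,p_r)\in(\mathbb F_2^{2n})^r$, define

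$$H_p=2^{-r}\sum_{a\in\mathbb F_2^r}H^{a\cdot p},\qquad a\cdot p=\sum_ia_ip_i.$$

Let $S'$ be a uniformly random $m$-dimensional isotropic subspace. Since $|S'^\perp|=2^{n+k}$,

$$\pi(p)=2^{-r(n+k)}\Pr[p_1,\dots,p_r\in S'^\perp]$$

is a probability distribution. Adjoin a classical register indexed by its support. For $\rho$ with isotropic subspace $S$, put

$$\widehat H=\sum_p|p\rangle\langle p|\otimes H_p,\qquad\tau=\sum_p\pi(p)|p\rangle\langle p|\otimes\frac I{2^n},\qquad\sigma_\rho=\mathop{\mathbb E}_{p\in(S^\perp)^r}|p\rangle\langle p|\otimes\rho.$$

The map $H\mapsto\widehat H$ is positive and unital.

**Mean and variance.** Subtracting a scalar, assume $h=0$. For $x\in S^\perp$, $P_x$ commutes with $\rho$. This proves property 1, and for $p\in(S^\perp)^r$ it gives

$$\operatorname{Tr}(\rho H_p^2)=4^{-r}\sum_{a,b}\operatorname{Tr}(\rho H^{a\cdot p}H^{b\cdot p})=2^{-r}\sum_c\operatorname{Tr}(\rho HH^{c\cdot p}).$$

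For $c\ne0$, the vector $c\cdot p$ is uniform in $S^\perp$. The average $\bar H=\mathbb E_{x\in S^\perp}H^x$ retains only the Pauli components of $H$ indexed by $S$. Each of these acts as a scalar on the support of $\rho$. So $\bar H\rho=\lambda\rho$, and taking traces gives $\lambda=h=0$. Every term with $c\ne0$ thus has expectation zero. The term $c=0$ gives property 2.

**Cost.** Since $\rho\preceq2^m\cdot I/2^n$, property 3 follows once we show

$$\Pr[p_1,\dots,p_r\in S'^\perp]\ge2^{-F(r)-2}\qquad\text{for all }p\in(S^\perp)^r.\tag{3}$$

Let $A=\{p_1,\dots,p_r\}^\perp\supseteq S$. The event in (3) is $S'\subseteq A$. Generate $S'$ one basis vector at a time: if $J$ is the current span, choose the next vector uniformly from $J^\perp\setminus J$. All ordered isotropic bases are equally likely, so $S'$ is uniform.

Suppose $J\subseteq A$ and $\dim J=m-j$, and let $K=A\cap J^\perp$. Orthogonality to $J$ imposes at most $\dim J-\dim(J\cap S)$ linear conditions on $S$. Also $J\cap(S\cap J^\perp)=J\cap S$. Consequently

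$$\dim K\ge\dim\big(J+(S\cap J^\perp)\big)\ge m.$$

The codimension of $K$ in $J^\perp$ is therefore at most $(2n-m+j)-m=2k+j$. It is also at most $r$. The next vector lies in $A$ with probability

$$\frac{|K|-|J|}{|J^\perp|-|J|}\ge(1-2^{-j})\frac{|K|}{|J^\perp|}\ge(1-2^{-j})\,2^{-\min\{r,2k+j\}}.$$

Multiplying over $j=m,\dots,1$ and using $\prod_{j\ge1}(1-2^{-j})>1/4$ proves (3). Finally, a measurement has variance at most $1/4$ in any state, which gives the stated error. ∎

## D Proofs of Theorem 4.1 and its Corollaries

**Theorem 4.1.** The lower bound follows from Lemma 3.1, since $2^{-(s-1)/2}\ge\delta$.

Suppose $s=n+k$. Apply (3) with $p$ a basis of $S^\perp$. The event is then $S'=S$, so $|\mathrm{Stab}_{n,k}|\le2^{F(s)+m+2}$. Distinct paths of a shattered tree need distinct states, and the upper bound follows.

Otherwise $2^s>\delta^{-2}$. Take $u=\lceil2\log(s+1)\rceil+2$ and $r=s+u$ in Lemmas 3.3 and 3.4. Then

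$$\log(1+2^{-u})+4uv/\delta^2\le(u+2)2^{-u}\le2^{1-u/2}\le\frac1{s+1},$$

and $D\le F(s)+m(u+3)$. Using $F(s)\le ms$, we obtain

$$M\le(1+1/s)\big(F(s)+m(u+3)\big)\le F(s)+m(2u+7)\le F(s)+m(4\log(s+1)+13).\qquad∎$$

**Corollary 4.2.** For each $j\ge1$, run the learner of Lemma 3.3 with $\delta=2^{1-j}$, $r=2j+1$ and $u=1$. Correct it whenever its error is at least $2^{-j}$. This happens at most $8m(j+2)$ times.

In each round let $I_0=[0,1]$, and let $I_j$ be the closed interval of radius $2^{-j}$ around learner $j$'s prediction. Take $J\le\infty$ maximal such that $\bigcap_{j\le J}I_j$ is nonempty, and predict a point of that intersection.

If the true value lies in every $I_j$, the error is zero. Otherwise, let $I_j$ be the first interval that misses it. Then learner $j$ is corrected, and both the prediction and the true value lie in $I_{j-1}$. The total error is thus at most $\sum_{j\ge1}2^{2-j}\cdot8m(j+2)=128m$.

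The lower bound follows from Lemma 3.1 with $s=1$, along a uniformly random path. ∎

**Corollary 4.3.** Such a code gives a $\delta$-shattered tree, so the upper bound follows from Theorem 4.1. For the lower bound, take $k=0$ in Appendix A and fix $C_j=I$ for $j<s$. For $j\ge s$, the gate and the measurements of stage $j$ act only on control $j$ and, diagonally, on controls $1,\dots,s-1$. The measurements therefore commute with $V$ and do not depend on the path. Each of these $n-s+1$ stages stores $s$ bits. ∎

## E Proof of Theorem 5.1

**Upper bound.** The square loss is 2-mixable on $[0,1]$ [15]. That is, for every probability measure $\mu$ on $[0,1]$ there is a prediction $\hat y$ with

$$2(\hat y-y)^2\le-\ln\int e^{-2(x-y)^2}d\mu(x)\qquad\text{for all }y\in[0,1].$$

Use Lemma 3.4 with $r=\lfloor\log(T/m)\rfloor+1$. Predict by applying this rule to the outcome distribution of $\widehat{E_t}$ in $\tau_t$, and set $L_t=2(\widehat{E_t}-y_t)^2$. Properties 1 and 2 give

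$$\operatorname{Tr}(\sigma_\rho L_t)\le2(\operatorname{Tr}(E_t\rho)-y_t)^2+2^{-r-1}.$$

By (2), the regret is at most $\frac{\ln2}2(F(r)+m+2)+T2^{-r-2}$. This is $\frac{\ln2}2F(s)+O(m)$.

**Lower bound.** Put $s'=s-1-\lceil2\log s\rceil$. If $s'<2$, then $F(s)=O(m\log(s+1))$, and $\mathcal V_T\ge0$ suffices.

Otherwise follow a uniformly random path $\epsilon$ in the tree of Lemma 3.1 with parameter $s'$, and put $\theta^2=2^{1-s'}$. Repeat each measurement $L=s2^{s'}$ times. At node $t$, use independent Bernoulli labels of mean $p=(1+\epsilon_t\theta)/2$. This takes at most $ms^22^{s'}\le T$ rounds. Fill the remaining rounds with $E=0$ and $y=0$.

Fix one node. Its sign is independent of everything the learner has seen before its labels. Let $\bar p$ be the conditional mean of $p$ given the labels seen so far. In each round, the expected excess loss over $\rho_\epsilon$ is at least

$$\mathbb E(p-\bar p)^2\ge\frac{1-\theta^2}2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\bar p)\big),$$

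with the divergence in nats. The inequality follows from Taylor's theorem, as $1/(x(1-x))\le4/(1-\theta^2)$ between $p$ and $\bar p$.

By the chain rule, the expected divergences sum to the mutual information between the sign and its $L$ labels. The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$ bits, so the conditional entropy of the sign is at most $(1-\theta^2)^{L/2}\le e^{-s}$ bits. Summing over the nodes,

$$\mathcal V_T\ge\frac{\ln2}2(1-2^{1-s'})(1-e^{-s})F(s')\ge\frac{\ln2}2F(s')-O(m).$$

Finally, $F(s')\ge F(s)-m(s-s')$. ∎

## F Proof of Theorem 5.2

**Upper bound.** The bound $O(n/\delta^2)$ holds for all states. By commuting the Clifford gates past the $\mathsf T$ gates, write a state of $\mathcal M_{n,q}$ as $R\phi R^\dagger$. Here $\phi\in\mathrm{Stab}_{n,0}$, and $R$ is a product of $q$ rotations $\exp(\pm i\pi P_x/8)$, with $x=0$ allowed. There are at most $2^{(2n+1)q}$ choices of $R$.

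Add to the encoding of $\phi$ a classical register holding $R$, with uniform reference distribution. In the block labelled $R$, use the observable $\widehat{R^\dagger E_tR}$. With $r=\lceil\log(8/\delta^2)\rceil$, the error is at most $\delta^2/32$ and the cost is $O(n(q+\log(2/\delta)))$. Now apply Lemma 3.3.

**Lower bound.** Theorem 4.1 gives $\Omega(n\log(2/\delta))$, so it remains to prove $\Omega(n\min\{q,\delta^{-2}\})$. We may assume $\min\{q/28,1/(16\delta^2)\}\ge2$. Let $K=2^b$ be the largest power of two not exceeding this minimum. Then $b\le n/4$.

For any strings $z_1,\dots,z_K\in\{0,1\}^{n-2b}$, the state

$$K^{-1/2}\sum_i|i\rangle|z_i\rangle|0^b\rangle$$

belongs to $\mathcal M_{n,q}$. To prepare it, apply Hadamards to the address and traverse the binary tree of address prefixes depth first. The $l$-th of the last $b$ qubits records whether the address has the current prefix of length $l$. Computing or uncomputing it takes at most one Toffoli gate and some Clifford gates. At each leaf, CNOTs write $z_i$. This uses fewer than $4K$ Toffoli gates, hence at most $28K\le q$ $\mathsf T$ gates.

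For a data qubit $j$, put $c_i=(-1)^{(z_i)_j}$. For $w\in\{\pm1\}^K$, the diagonal measurement $\frac12(I+\sum_iw_i|i\rangle\langle i|\otimes Z_j)$ accepts with probability $\frac12+\frac{\langle w,c\rangle}{2K}$. By the Gilbert–Varshamov bound, we can restrict $c$ to a code $V\subseteq\{\pm1\}^K$ of distance at least $K/4$ and size at least $e^{K/8}$.

Let $V'\subseteq V$ have at least two elements. For distinct $c,c'\in V'$ and uniform $w$, the sum $\langle w,c-c'\rangle$ has variance at least $K$. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its modulus is at least $\sqrt K/2$ with probability at least $3/16$. So some fixed $w$ satisfies

$$\Pr_{c,c'\in V'}\big[|\langle w,c-c'\rangle|\ge\sqrt K/2\big]\ge3/32,$$

where $c,c'$ are now independent and uniform.

Let $Y=\langle w,c\rangle$. Take $\alpha$ minimal with $\Pr[Y\le\alpha]\ge1/50$, and $\beta$ maximal with $\Pr[Y\ge\beta]\ge1/50$. Two independent copies of $Y$ both lie in $[\alpha,\beta]$ except with probability at most $4/50<3/32$. Hence $\beta-\alpha\ge\sqrt K/2$.

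Thus $V'$ has two subsets, each of size at least $|V'|/50$, whose acceptance probabilities are separated by at least $1/(4\sqrt K)\ge\delta$. Splitting repeatedly gives a shattered tree of depth at least $\log_{50}|V|\ge K/32$. The columns $c$ of different data qubits can be chosen independently. Concatenating their $n-2b\ge n/2$ trees gives depth at least $nK/64$. ∎

## G Proof of Theorem 5.3

We use Theorem 1 of Kalra and Sinha [16]: if a unit vector equals $\sum_{i\le\chi}c_i\phi_i$ for linearly independent stabilizer vectors $\phi_i$, then

$$\|c\|_1\le\Lambda:=\sqrt e\,(2\chi)^{\chi+1/2}.$$

Every $\psi\in\mathcal R_{n,\chi}$ therefore has a $\chi$-term expansion with $\|c\|_1\le\Lambda$: take a shortest expansion and pad it with zero coefficients. The product $\Phi=\phi_1\otimes\dots\otimes\phi_\chi$ is a stabilizer vector on $\chi n$ qubits. Put

$$\eta=\frac\delta{16\Lambda^2},\qquad B=\frac{\Lambda^2}\eta,\qquad L=\log(2/\delta)+\chi\log(2\chi).$$

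**Phase references.** Fix $E_1,\dots,E_T$. For $i<j$, let $t_{ij}$ be the first round with $|\langle\phi_i|E_t|\phi_j\rangle|\ge\eta$, or $\infty$ if there is none. Set $\gamma_{ii}=|c_i|^2$, and set $\gamma_{ij}=\bar c_ic_j/\langle\phi_j|E_{t_{ij}}|\phi_i\rangle$ when $t_{ij}$ is finite. With superscripts denoting tensor factors, define

$$H_t=\sum_i\gamma_{ii}E_t^{(i)}+\sum_{i<j:\ t_{ij}\le t}\Big(\gamma_{ij}E_t^{(i)}E_{t_{ij}}^{(j)}\,\mathrm{SWAP}_{ij}+\text{h.c.}\Big).$$

Then $\|H_t\|\le B$, and

$$\langle\Phi|E_t^{(i)}E_{t_{ij}}^{(j)}\,\mathrm{SWAP}_{ij}|\Phi\rangle=\langle\phi_i|E_t|\phi_j\rangle\,\langle\phi_j|E_{t_{ij}}|\phi_i\rangle.$$

So $\langle\Phi|H_t|\Phi\rangle$ is the expansion of $\langle\psi|E_t|\psi\rangle$ without the pairs that have $t_{ij}>t$. These contribute at most $\Lambda^2\eta=\delta/16$ in absolute value.

Round the real and imaginary parts of all the coefficients $\gamma_{ij}$, $i\le j$, toward zero, to multiples of $\delta/(32\chi^2)$. This changes $H_t$ by at most $\delta/16$ in norm and preserves the bound $\|H_t\|\le B$.

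**The encoding.** Call the times $t_{ij}$ and the rounded coefficients the *advice*. It takes at most $\chi^2\log(T+1)+O(\chi^2L)$ bits. Given the advice, $H_t$ depends only on $E_1,\dots,E_t$.

Encode $\Phi$ by Lemma 3.4 with $r=\lceil\log(64B^2/\delta^2)\rceil=O(L)$. Add a classical register for the advice, with uniform reference distribution, and use $\widehat{H_t}$ in each block. The advice depends on future measurements, which Definition 3.2 permits.

The bias is at most $\delta/8$ and the variance is at most $\delta^2/64$, so the error is at most $\delta^2/32$. By Lemma 3.3 and $\chi\le n$, a shattered tree has depth

$$T\le O(\chi nL)+4\chi^2\log(T+1).$$

Since $4\chi^2\log(T+1)\le(T+1)/2+4\chi^2\log(8\chi^2)$, we obtain $T=O(\chi nL)$.

**Lower bound.** Use the states $\chi^{-1/2}\sum_i|i\rangle\phi_i$, with freely chosen stabilizer vectors $\phi_i$ on $n'=n-\lceil\log\chi\rceil\ge n/3$ qubits. Measurements $|i\rangle\langle i|\otimes E$ give

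$$\operatorname{sfat}_\delta(\mathcal R_{n,\chi})\ge\chi\operatorname{sfat}_{\chi\delta}(\mathrm{Stab}_{n',0}).$$

In the stated range $\chi\delta\le\sqrt\delta$, so the right side is $\Omega(\chi n\log(1/\delta))$ by Theorem 4.1. In the same range $L=O(\log(1/\delta))$, so the bounds match. ∎

## H Proof of Theorem 5.4

Let $G\le\Gamma$ be the subgroup that defines $\rho$. Encode $\rho$ by one copy and independent uniform elements $g_1,\dots,g_r\in G$. With a maximally mixed reference state, the cost is at most $\log N+r\log|\Gamma|$. In the block $(g_1,\dots,g_r)$, use the average of $gEg^\dagger$ over the group $\langle g_1,\dots,g_r\rangle$.

Put $A_0=E-\operatorname{Tr}(E\rho)I$, and let $A_i$ be its average over $\langle g_1,\dots,g_i\rangle$. The seminorm $\|A\|_\rho=\sqrt{\operatorname{Tr}(\rho A^2)}$ on Hermitian operators is invariant under conjugation by $G$, so averaging cannot increase it.

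The average $\bar A$ of $A_0$ over all of $G$ commutes with $G$. By multiplicity one and Schur's lemma, it acts as a scalar on the support of $\rho$. That scalar is $\operatorname{Tr}(\rho A_0)=0$.

Now $A_{i+1}$ is also the average of $\frac12(A_i+g_{i+1}A_ig_{i+1}^\dagger)$ over $\langle g_1,\dots,g_{i+1}\rangle$. Hence

$$\mathbb E_{g_{i+1}}\|A_{i+1}\|_\rho^2\le\tfrac12\|A_i\|_\rho^2+\tfrac12\operatorname{Re}\operatorname{Tr}(\rho A_i\bar A)=\tfrac12\|A_i\|_\rho^2.$$

The encoding therefore has error at most $2^{-r}/4$. Take $r=\lceil\log(8/\delta^2)\rceil$ and apply Lemma 3.3. ∎
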